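# Data Sharing with Many Groups: The Exact Exponent of Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data sharing model, each of $G$ linear regressions has a parameter that is the sum of a common parameter and a structured individual parameter. We determine how fast the common parameter can be learned as groups are added. Suppose the individual parameters are $s$-sparse and each group has $m$ samples in dimension $p$. The minimax error on all but $2s$ coordinates is then $m^{-1/2}G^{-1/(4s+2)}$, up to factors polynomial in $s$, $\log p$ and the signal-to-noise ratio. No incoherence condition is needed, and one sample per group is enough. In Euclidean norm, the pooled rate $\sqrt{p/(mG)}$ is attainable up to about $p^{1+1/(2s)}$ groups and no further. Our estimators run in polynomial time for fixed $s$, while the constrained least squares estimator is inconsistent as $G\to\infty$. The upper bound comes from the majority polynomial and the lower bound from Padé approximation. For individual parameters of rank $r$, the exact exponent is $1/(4r+2)$.

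## I. Introduction

Structure such as sparsity or low rank allows a high dimensional parameter to be estimated from few samples. When the samples come from related groups, such as hospitals, tumor types or users, the resemblance between groups is a second resource. The *data sharing* (DS) model combines the two:
$$y_{gi}=\langle x_{gi},\beta_0+\beta_g\rangle+w_{gi},\qquad g=1,\dots,G,\quad i=1,\dots,m. \tag{1}$$
Here $\beta_0\in\mathbb R^p$ is the *common* parameter and the $\beta_g$ are structured *individual* parameters.

The main attraction of (1) is that $\beta_0$ enters all $n=mG$ samples, so its estimate should benefit from all of them. Asiaee, Oymak, Coombes and Banerjee [1] study the DS estimator
$$\min_{b_0,\dots,b_G}\ \sum_{g=1}^G\|y_g-X_g(b_0+b_g)\|_2^2\quad\text{s.t.}\quad f_g(b_g)\le f_g(\beta_g),\ \ 0\le g\le G, \tag{2}$$
for convex $f_g$. Under an incoherence condition, and with enough samples in every group, they bound its error by a multiple of $\gamma/\sqrt n$, where $\gamma\ge G$. This is the pooled rate for fixed $G$, but the bound deteriorates as groups are added.

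Often the groups are small and only their number grows. Our goal is to find how much each new group is worth. The answer is much less than $1/\sqrt n$ suggests, but much more than existing estimators extract.

### A. Related Work

Sparse versions of (1) were introduced in statistics in [2], [3]. Xu and Bastani [4] and Huang et al. [5] estimate the group parameters $\beta_0+\beta_g$, and [5] obtains their minimax rate. The bound in [5] for the common parameter keeps a term that does not decrease with $G$. Baron et al. [6] recover a dense common component as $G\to\infty$, assuming the individual components are random with mean zero. We allow arbitrary $\beta_g$, which makes (1) an incidental parameter problem in the sense of Neyman and Scott [7].

Seen one coordinate at a time, our problem is to estimate a Gaussian location when some observations are shifted. If a constant fraction is shifted, the optimal rate is only $1/\sqrt{\log G}$; see Kotekal and Gao [8]. We get a polynomial rate by using a constraint *across* coordinates: no group shifts more than $s$ of them.

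Our exponent coincides with that of Gaussian mixtures with $s+1$ components [9], [10], although here the $\beta_g$ may all be distinct. We borrow three techniques:

- Lower bounds by moment matching, as in [10].
- Fourier features for null estimation [8], [11].
- Unbiased estimation of the equations of a variety from noisy points [12].

To our knowledge, the minimax rate for $\beta_0$ as $G\to\infty$ was not known even for $s=1$.

### B. Notation and Preliminaries

We write $[G]=\{1,\dots,G\}$, $\theta_g=\beta_0+\beta_g$ and $D=2s+1$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Norms of matrices are operator norms.

**Definition 1.** The $x_{gi}\sim N(0,I_p)$ and $w_{gi}\sim N(0,1)$ are independent. For known $s\ge1$ and $R\ge1$, with $p\ge D$, the class $\Theta$ consists of all parameters such that $\|\beta_g\|_0\le s$ for $g\ge1$ and $\|\beta_g\|_2\le R$ for $g\ge0$.

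The common parameter may be dense. The model does not determine all of its coordinates: if all $\theta_g$ are equal, any $s$ coordinates can be moved into the individual parameters. We therefore measure error by the trimmed norms
$$|u|_{q,k}=\min_{|T|\le k}\|u_{T^c}\|_q,\qquad q\in\{2,\infty\}.$$
They satisfy $|u+u'|_{q,k+k'}\le|u|_{q,k}+|u'|_{q,k'}$.

### C. Our Contributions

- For every $m\ge1$, $p>4s$ and $G\ge C^s\log p$, the minimax value of $|\hat\beta_0-\beta_0|_{\infty,2s}$, in probability, lies between
$$\frac{c}{s^4\sqrt m}\Big(\frac1G\Big)^{\frac1{4s+2}}\quad\text{and}\quad CR\sqrt{\frac sm}\Big(\frac{\log p}{G}\Big)^{\frac1{4s+2}}.$$
Thus $\beta_0$ can be learned even when no $\beta_g$ can be.
- For fixed $s$ and $R$ and $8s<p\le n$, the minimax value of $|\hat\beta_0-\beta_0|_{2,4s}$ is
$$\sqrt{p/n}+m^{-1/2}G^{-1/(4s+2)},$$
up to constants and a factor $(\log G)^{1/(4s+2)}$ in the second term.
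- The DS estimator (2) can converge to a wrong value in every coordinate as $G\to\infty$.
- In fixed dimension, every real algebraic structure admits a polynomial rate. We find the exact exponent for low rank, and give a diversity condition that restores the rate $G^{-1/2}$.

Section II examines (2) and proves a deterministic error bound. Section III gives the algorithm and its coordinatewise guarantee, and Section IV the Euclidean guarantee. Section V proves the lower bounds. Section VI treats other structures.

## II. From Least Squares to Majority

Each group adds a small bias to (2), and these biases need not cancel.

**Proposition 1.** Fix $m$ and $p$. Let $\beta_1,\beta_2,\dots$ cycle through the basis vectors $e_1,\dots,e_p$. Take $f_g=\|\cdot\|_1$ for $g\ge1$, and leave $b_0$ unconstrained. Then there is $t>0$ such that the solution of (2) satisfies $\hat\beta_0\to\beta_0+t\mathbf 1$ almost surely as $G\to\infty$.

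*Proof.* For one group $(X,w)$, put
$$\varphi(v)=\mathbb E\min_{\|b\|_1\le1}\|w+X(v-b)\|_2^2.$$
This function is differentiable and invariant under permutations and sign changes. The squared distance to a compact convex set is convex and is affine along no whole line, so its Gaussian smoothing is strictly convex. Since $Xv\ne Xv'$ almost surely for $v\neq v'$, the function $\varphi$ is strictly convex. Being even, it is also coercive, and $\nabla\varphi(e_j)=\alpha e_j$ for some $\alpha>0$.

Minimize (2) over $b_1,\dots,b_G$, divide by $G$, and write $b_0=\beta_0+u$. The resulting convex functions of $u$ converge almost surely to $p^{-1}\sum_j\varphi(e_j-u)$, uniformly on compact sets. Their minimizers converge to the unique minimizer of the limit, which is $t\mathbf 1$ by symmetry. The gradient of the limit at zero is $-\alpha\mathbf 1/p$, so $t>0$. ∎

An $\ell_1$ constraint on $b_0$ does not repair this. The number $t$ does not depend on $\beta_0$, and for $\beta_0=-t\mathbf 1$ that constraint is eventually inactive.

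We replace least squares by equations that have no bias. If $|S|>s$, then $\prod_{j\in S}(\theta_{gj}-\beta_{0j})=0$ in every group. The following deterministic bound shows that the averages of these equations locate $\beta_0$.

**Theorem 2.** Let $u_j$ and $v_{gj}$, for $j\in[D]$ and $g\in[G]$, lie in a real Hilbert space. Suppose that for each $g$ at most $s$ of the $v_{gj}$ are nonzero. If
$$\Big\|\frac1G\sum_g\bigotimes_{j\in S}(v_{gj}-u_j)\Big\|\le\epsilon\quad\text{for all }S\subseteq[D]\text{ with }|S|>s,$$
then $\min\{1,\|u_1\|,\dots,\|u_D\|\}\le3\epsilon^{1/D}$.

*Proof.* Consider the multilinear extension of the majority function,
$$\mathrm{Maj}(t)=\sum_{|S|>s}\ \prod_{j\in S}t_j\prod_{j\notin S}(1-t_j)=\sum_{|S|>s}c_S\prod_{j\in S}t_j. \tag{3}$$
Expanding the products gives $\sum|c_S|\le3^D$. The first sum would equal one if it ran over all $S$. If $s+1$ arguments equal one, the omitted terms vanish, so $\mathrm{Maj}(t)=1$ whatever the other arguments are.

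Let $d$ be the minimum in the statement, and assume $d>0$. Put $t_{gj}=\langle u_j,u_j-v_{gj}\rangle/\|u_j\|^2$. For each $g$, at least $s+1$ of these numbers equal one. Averaging (3) over $g$ gives
$$1\le\sum_{|S|>s}|c_S|\,\frac{\epsilon}{\prod_{j\in S}\|u_j\|}\le\frac{3^D\epsilon}{d^D}.\qquad ∎$$

**Example 1 ($s=1$).** Here $\mathrm{Maj}(t)=t_1t_2+t_1t_3+t_2t_3-2t_1t_2t_3$. Moments known to accuracy $G^{-1/2}$ therefore give accuracy $G^{-1/6}$ on all but two coordinates.

## III. Estimation Algorithm

In Sections III and IV we divide the responses by $4R$ and undo this at the end. After rescaling,
$$\|\beta_0\|_2,\|\theta_g\|_2\le\tfrac12,\qquad \mathbb Ey^2\le1,\qquad \mathbb E[xy]=\theta_g,\qquad \mathbb E[y^2xx^T]\preceq I. \tag{4}$$

### A. Moment Estimates

Sparsity of $\theta_g-\beta_0$ survives any coordinatewise map. We choose a bounded map that resolves differences of order $m^{-1/2}$.

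- If $m<D$, set $\ell=1$ and $\Phi(a)=a$.
- If $m\ge D$, set $\ell=\lfloor m/D\rfloor$ and let $\Phi(a)$ be the function
$$\Phi_\omega(a)=(1+\mathrm i\omega a/\sqrt\ell)^\ell,\qquad \omega\in[0,\tfrac12].$$
We regard it as an element of the real Hilbert space $L^2([0,\frac12];\mathbb C)$ with normalized measure.

In both cases $\ell\ge m/(2D)$.

**Lemma 3.** For $a,a'\in[-1,1]$ we have $\|\Phi(a)\|\le2$ and
$$c\min\{1,\sqrt\ell|a-a'|\}\le\|\Phi(a)-\Phi(a')\|\le\sqrt\ell|a-a'|.$$

*Proof.* Only $m\ge D$ needs an argument. We have $1\le|\Phi_\omega|\le e^{1/8}$ and $|\partial_a\Phi_\omega|\le\sqrt\ell$, which give the upper bounds.

Let $a>a'$ and $\Delta=\sqrt\ell(a-a')$. The phase difference is
$$\chi(\omega)=\ell\arctan(\omega a/\sqrt\ell)-\ell\arctan(\omega a'/\sqrt\ell).$$
The derivative of $a\mapsto a/(1+\omega^2a^2/\ell)$ lies in $[\frac13,1]$, so $\Delta/3\le\chi'\le\Delta$. Both moduli are at least one, so $|\Phi_\omega(a)-\Phi_\omega(a')|\ge|e^{\mathrm i\chi(\omega)}-1|$. The squared distance is therefore at least
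$$\frac2\Delta\int_0^{\Delta/6}|e^{\mathrm it}-1|^2dt\ge c\min\{1,\Delta^2\}.\qquad∎$$

For $b\in[-1,1]^p$ and $|S|\le D$, define
$$M_S(b)=\frac1G\sum_g\bigotimes_{j\in S}\big(\Phi(\theta_{gj})-\Phi(b_j)\big),\qquad M_\emptyset=1.$$

**Lemma 4.** Let $0<\eta\le\frac12$. There are estimates $\hat M_S(b)$ and a constant $C_0\ge8$ such that, with probability at least $1-\eta$,
$$\|\hat M_S(b)-M_S(b)\|\le\varepsilon:=C_0^D\sqrt{\log(p/\eta)/G}\quad\text{for all }|S|\le D,\ b\in[-1,1]^p.$$

*Proof.* For $|U|\le D$, we first build from one group a statistic $V_U$ with mean $\bigotimes_{j\in U}\Phi(\theta_{gj})$ and $\mathbb E\|V_U\|^2\le C^D$.

If $m<D$, use one sample and put
$$V_U=\frac{y^{k}}{k!}\prod_{j\in U}x_j,\qquad k=|U|. \tag{5}$$
Gaussian integration by parts gives the mean. Cauchy–Schwarz gives $\mathbb EV_U^2\le(4k)^k3^{k/2}/(k!)^2\le C^k$.

If $m\ge D$, form $D$ disjoint folds of $\ell$ samples. For fold $f$, put
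$$\zeta^f_j(\omega)=\prod_{i\in f}\big(1+\mathrm i\omega x_{ij}y_i/\sqrt\ell\big). \tag{6}$$
By (4), its mean is $\Phi_\omega(\theta_{gj})$ and its second moment is at most $e^{1/4}$. Let $V_U$ be the average of $\bigotimes_{j\in U}\zeta_j^{f_j}$ over all assignments of distinct folds $f_j$.

Next we average over groups by *clipping*. Let $V_1,\dots,V_G$ be independent with $\mathbb E\|V_g\|^2\le v^2$. Shrink each to norm at most $v\sqrt{G/\Lambda}$ and average. The bias is at most $v\sqrt{\Lambda/G}$. For independent centered Hilbert space variables with $\|\xi_g\|\le B$, Bernstein's inequality [13] states that
$$\mathbb P\Big(\big\|\textstyle\sum\xi_g\big\|\ge t\Big)\le2\exp\Big(-\dfrac{t^2}{2\sum\mathbb E\|\xi_g\|^2+2Bt/3}\Big).$$
Taking $t=3v\sqrt{G\Lambda}$ shows that, with probability at least $1-2e^{-\Lambda}$,
$$\Big\|\text{clipped average}-\frac1G\sum_g\mathbb EV_g\Big\|\le4v\sqrt{\Lambda/G}. \tag{7}$$

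Apply (7) to the at most $(p+1)^D$ sets $U$, with $\Lambda=\log(2(p+1)^D/\eta)$. Define $\hat M_S(b)$ by expanding the product in $M_S(b)$ and substituting these estimates. The expansion multiplies the error by at most $3^D$. ∎

### B. The Algorithm and Its Error

We want a $b$ that makes $\hat M_S(b)$ small for all $s<|S|\le D$. This is a nonconvex system in $p$ unknowns. It can nevertheless be solved by guessing only $s$ of them.

**Algorithm 1.** Fix a grid of mesh $1/(pn)$ in $[-1,1]$.

1. Enumerate all sets $A$ with $|A|\le s$ and all grid values of $b_A$.
2. Complete each to a candidate $b$: for $j\notin A$, let $b_j$ be a grid point $t$ minimizing $\|\hat M_{A\cup\{j\}}(b_A,t)\|$.
3. Return the candidate that minimizes $\max_{s<|S|\le D}\|\hat M_S(b)\|$.

The features are polynomials of degree $\ell$ in $\omega$, so the algorithm uses $(pn)^{O(s)}$ arithmetic operations.

**Theorem 5.** Let $m\ge1$, $0<\eta\le\frac12$ and $G\ge C^s\log(p/\eta)$. For all parameters in $\Theta$, with probability at least $1-\eta$, the output of Algorithm 1 satisfies
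$$|\hat\beta_0-\beta_0|_{\infty,2s}\le CR\sqrt{\frac sm}\Big(\frac{\log(p/\eta)}G\Big)^{\frac1{4s+2}}.$$

**Remark 1.** For $m\ge2s+1$ the proof uses only independence of the samples and (4). After a suitable rescaling it therefore covers the isotropic sub-Gaussian designs of [1], and also heavy tails.

### C. Proof of Theorem 5

Work on the event of Lemma 4, with $\varepsilon\le1$. Let $b^\circ$ be $\beta_0$ rounded to the grid. By Lemma 3, $\|\Phi(b_j^\circ)-\Phi(\beta_{0j})\|\le1/G$. Hence replacing coordinates of $\beta_0$ by those of $b^\circ$ changes any $M_S$ by at most $D4^D/G\le\varepsilon$.

*1) Choosing the set $A$.* Write $M_U^*=M_U(\beta_0)$, which vanishes for $|U|>s$. Since $M_\emptyset^*=1$, there is $\tau\in(0,1]$ with
$$\max_{|U|\le s}\|M_U^*\|\,\tau^{s+1-|U|}=\varepsilon. \tag{8}$$
Let $A$ attain the maximum. Then
$$\varepsilon\le\tau\|M_A^*\|,\qquad \|M^*_{A\cup\{j\}}\|\le\tau\|M_A^*\|\quad\text{for }j\notin A. \tag{9}$$
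In particular $\tau\ge\varepsilon4^{-s}\ge1/G$.

*2) A good candidate.* Let $b$ be the candidate generated by $(A,b_A^\circ)$, and put $d_j=\|\Phi(b_j)-\Phi(\beta_{0j})\|$. For $j\notin A$,
$$M_{A\cup\{j\}}(\beta_{0,A},b_j)=M^*_{A\cup\{j\}}+M_A^*\otimes\big(\Phi(\beta_{0j})-\Phi(b_j)\big).$$
Comparing $b_j$ with $b_j^\circ$ in step 2 of the algorithm bounds the norm of the left side by $\|M^*_{A\cup\{j\}}\|+4\varepsilon$. So (9) gives $d_j\le6\tau$. For $j\in A$ we have $d_j\le1/G\le\tau$.

Expanding around $\beta_0$ and using (8), we get for $s<|S|\le D$
$$\|M_S(b)\|\le\sum_{U\subseteq S,\ |U|\le s}\|M_U^*\|(6\tau)^{|S|-|U|}\le12^D\varepsilon.$$

*3) The output.* By step 3 of the algorithm, $\|M_S(\hat\beta_0)\|\le(12^D+2)\varepsilon\le13^D\varepsilon$ for these $S$. Apply Theorem 2 to the $D$ coordinates with the largest errors, taking
$$v_{gj}=\Phi(\theta_{gj})-\Phi(\beta_{0j}),\qquad u_j=\Phi(\hat\beta_{0j})-\Phi(\beta_{0j}).$$
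With Lemma 3 this gives
$$\min\big\{1,\sqrt\ell\,|\hat\beta_0-\beta_0|_{\infty,2s}\big\}\le C\big(\log(p/\eta)/G\big)^{1/(2D)}. \tag{10}$$
The assumption on $G$ makes the right side at most $\frac12$. Undoing the rescaling completes the proof. ∎

## IV. Euclidean Error Bound

Summing Theorem 5 over coordinates would multiply the slow rate by $\sqrt p$. In fact the dimension affects only the fast term.

**Theorem 6.** Let $m\ge1$ and $G\ge C^s\log p$. There is an estimator, computable with $(pn)^{O(s)}$ arithmetic operations and eigendecompositions, such that for all parameters in $\Theta$, with probability at least $0.9$,
$$|\hat\beta_0-\beta_0|_{2,4s}\le C_sR\left(\sqrt{\frac pn}+\frac1{\sqrt m}\Big(\frac{\log G}G\Big)^{\frac1{4s+2}}\right).$$

### A. Proof of Theorem 6

In this proof constants depend on $s$. Split the groups into four nearly equal batches, one for each step, and condition on the earlier batches. Averages, written $\mathrm{avg}$, run over the current batch. We use Markov's inequality a bounded number of times, with constants large enough that all failure probabilities add up to at most $0.1$.

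*1) Reduction to scalar features.* If $m<D$, put $\phi_j(a)=a$, $I_j=[-1,1]$, and $Z^1=xy$ for the first sample of a group.

If $m\ge D$, run Algorithm 1 with $\eta=0.01$ to get $\tilde b$, and put
$$\phi_j(a)=\operatorname{Im}\frac{\Phi_{1/2}(a)}{\Phi_{1/2}(\tilde b_j)},\qquad Z_j^f=\operatorname{Im}\frac{\zeta_j^f(1/2)}{\Phi_{1/2}(\tilde b_j)},\qquad I_j=\Big\{a\in[-1,1]:|a-\tilde b_j|\le\frac1{2\sqrt\ell}\Big\}.$$
Here $\phi_j'(\tilde b_j)\ge0.4\sqrt\ell$ and $|\phi_j''|\le\ell/3$.

In both cases $|\phi_j|\le2$ on $[-1,1]$ and $\phi_j'\ge\sqrt\ell/5$ on $I_j$. By (10), $\beta_{0j}\in I_j$ for all but $2s$ coordinates.

Let $\psi_g=(\phi_j(\theta_{gj}))_j$ and $\psi_0=(\phi_j(\beta_{0j}))_j$. Then $\psi_g-\psi_0$ is $s$-sparse with entries at most $4$ in absolute value. The vector $Z^f$ has mean $\psi_g$, its coordinates have bounded fourth moments, and
$$\operatorname{Cov}(Z^f)\preceq I. \tag{11}$$

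For $m<D$, (11) follows from (4). For $m\ge D$, set $a=\mathbf 1+\mathrm i\theta_g/(2\sqrt\ell)$ and $\Sigma=\operatorname{Cov}(xy)\preceq I$. Writing $\circ$ for the entrywise product, the covariance of $\zeta^f(1/2)$ is
$$\Big(aa^*+\frac\Sigma{4\ell}\Big)^{\circ\ell}-(aa^*)^{\circ\ell}=\frac{\Sigma}{4\ell}\circ\sum_{l<\ell}\Big(aa^*+\frac\Sigma{4\ell}\Big)^{\circ l}\circ(aa^*)^{\circ(\ell-1-l)}.$$
The sum is positive semidefinite with diagonal at most $\ell e^{1/4}$. The Schur product theorem now gives (11).

Set
$$\rho=\max\big\{\sqrt{p/G},\ (\log G/G)^{1/(2D)}\big\}.$$
It suffices to find $b$ with $|b-\psi_0|_{2,2s}\le C\rho$. Indeed, choosing $\hat\beta_{0j}\in I_j$ to minimize $|\phi_j(\hat\beta_{0j})-b_j|$ then gives $|\hat\beta_0-\beta_0|_{2,4s}\le C\rho/\sqrt\ell$.

*2) Screening.* Let $\bar\psi=\mathrm{avg}\,Z^1$ and $\mu=\mathrm{avg}(\psi_g-\psi_0)$. Then $\|\bar\psi-\psi_0-\mu\|_2\le C\sqrt{p/G}$ and $\|\mu\|_2\le4\sqrt s$. If $\rho\ge c$, the choice $b=\bar\psi$ suffices. So assume that $\rho$ is below a small constant, which implies $p\le G$.

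Let $v_j$ be the variance of $\psi_{gj}$ across the batch, so $\sum_jv_j\le16s$. The statistic $Z_j^1Z_j^2$, or $y^2(x_j^2-1)/2$ when $m<D$, is unbiased for $\psi_{gj}^2$. Average it and subtract $\min\{\bar\psi_j^2,4\}$. This gives $\hat v_j$ with $\mathbb E(\hat v_j-v_j)^2\le C/G$. For $J=\{j:\hat v_j>\rho^2\}$, Chebyshev's inequality gives
$$\mathbb E|J|\le\frac{32s}{\rho^2}+\frac{Cp}{G\rho^4}\le\frac C{\rho^2}.$$

Let $\pi_j$ be the fraction of the batch with $\psi_{gj}\ne\psi_{0j}$. Since $\sum\pi_j\le s$, the set $T=\{j:\pi_j>\frac12\}$ has at most $2s$ elements. Cauchy–Schwarz gives $\mu_j^2\le\pi_j(v_j+\mu_j^2)$, so $\mu_j^2\le2\pi_jv_j$ off $T$. Also $\mathbb E[v_j1_{j\notin J}]\le\rho^2+C/\sqrt G\le C\rho^2$. We may therefore assume that
$$k:=|J|\le C\rho^{-2},\qquad\|(\bar\psi-\psi_0)_{(J\cup T)^c}\|_2\le C\rho. \tag{12}$$

*3) A list of candidates.* In this step $M_S(b)=\mathrm{avg}\prod_{j\in S}(\psi_{gj}-b_j)$. Estimate it as in Lemma 4, but with plain averages and with $Z$ in place of $\zeta$. Each estimate has variance at most $C/G$. Let $b^\circ$ be $\psi_0$ rounded to a grid of mesh $1/(pG)$ in $[-2,2]$. Then $M_S(b^\circ)$ is within $C/(pG)$ of $M_S^*=M_S(\psi_0)$.

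Let $A$ maximize $|M_A^*|\rho^{-2|A|}$ over $A\subseteq J$ with $|A|\le s-1$. Then $|M_A^*|\ge\rho^{2s-2}$. Since $G^{-1/2}\le\rho^{2s+1}$, we have $|\hat M_A(b^\circ)|\ge|M_A^*|/2$. For distinct $i,j\in J\setminus A$, put
$$h_j=\frac{\hat M_{A\cup\{j\}}(b^\circ)}{\hat M_A(b^\circ)},\qquad E_{ij}=\frac{\hat M_{A\cup\{i,j\}}(b^\circ)}{\hat M_A(b^\circ)},\qquad\Gamma_{ij}=h_ih_j-E_{ij},$$
and give $E$ and $\Gamma$ zero diagonals.

By multilinearity, $b_j^\circ+h_j$ and $\Gamma$ depend on $b^\circ$ only through $b_A^\circ$. They can thus be computed once $(A,b_A^\circ)$ is guessed. To find $b^\circ$ on $J$ within $C\rho$, it remains to approximate $h$ within $C\rho$.

If $|A|<s-1$, maximality gives $|M^*_{A\cup\{j\}}|\le\rho^2|M_A^*|$. Hence
$$\|h\|_2\le2\sqrt k\rho^2+C\sqrt{k/G}\,\rho^{2-2s}\le C\rho,$$
and zero is a good approximation.

If $|A|=s-1$, then $M^*_{A\cup\{i,j\}}=0$. Off the diagonal, one group contributes to the numerator of $E$ a sum of at most $C$ matrices $B=W\xi\xi'^T$, indexed by $J\setminus A$:

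- For $m\ge D$, the factors $W,\xi,\xi'$ come from different folds, and $\xi,\xi'$ have the form $Z^f-b^\circ$.
- For $m<D$, the scalar $W$ is a polynomial in $(y,x_A)$ with bounded degree and coefficients, and $\xi,\xi'\in\{x,b^\circ\}$.

Using (11) in the first case and Hölder's inequality in the second, we get
$$\|\mathbb EBB^T\|,\ \|\mathbb EB^TB\|\le Ck,\qquad\mathbb E\|B\|^4\le Ck^4.$$
For independent centered matrices $B_g$ of size at most $k\times k$, [14] gives
$$\mathbb E\big\|\textstyle\sum B_g\big\|\le C\sqrt{v\log 2k}+C\log(2k)\big(\mathbb E\max_g\|B_g\|^2\big)^{1/2},$$
where $v=\max\{\|\sum\mathbb EB_gB_g^T\|,\|\sum\mathbb EB_g^TB_g\|\}$. We apply this after centering. Removing the diagonal costs at most $C\sqrt{k/G}$, by its Frobenius norm. Since $k\le CG^{1/3}$,
$$\|E\|\le C\rho^{2-2s}\Big(\sqrt{\frac{k\log G}G}+\frac{k\log G}{G^{3/4}}\Big)\le C\rho^2.$$

There are now two cases.

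- Some $|h_i|\ge\rho$. Guessing $(i,b_i^\circ)$ determines $h_i$. The numbers $\Gamma_{ij}/h_i$ approximate the other entries of $h$ with Euclidean error at most $\|E\|/\rho\le C\rho$.
- All $|h_i|<\rho$. Then $\|\Gamma-hh^T\|\le C\rho^2$. Let $\hat h$ be a top eigenvector of $\Gamma$ whose squared length is the top eigenvalue, which is nonnegative because $\Gamma$ has trace zero. Weyl's inequality gives $\|\hat h\hat h^T-hh^T\|\le C\rho^2$. Since $\|\hat h-h\|_2\|\hat h+h\|_2\le2\|\hat h\hat h^T-hh^T\|$, one of $\pm\hat h$ is within $C\rho$ of $h$.

Run through all guesses and all these approximations. Extend each result by $\bar\psi$ outside $J$, and overwrite up to $2s$ coordinates with grid values in every possible way. This produces a list of at most $G^{C}$ vectors, in $(pG)^{O(s)}$ steps. By (12), it contains some $b^\dagger$ with $\|b^\dagger-\psi_0\|_2\le C_1\rho$. Discard the candidates farther than a large constant from $\bar\psi$. This keeps $b^\dagger$.

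*4) Selection.* Take any pair $(b,b')$ in the list with $|b-b'|_{2,2s}>0$. Sort the coordinates by decreasing $|b_j-b_j'|$ and deal them cyclically into blocks $B_1,\dots,B_D$. Each entry of $B_D$ is at least as large as the next $D-1$ sorted entries, and every block has norm at least that of $B_D$. Thus
$$\|(b-b')_{B_i}\|_2\ge|b-b'|_{2,2s}/\sqrt D\quad\text{for all }i. \tag{13}$$
Let $z_i$ be the unit vector along $(b-b')_{B_i}$. The blocks are disjoint, so at most $s$ of the numbers $\langle z_i,\psi_g-\psi_0\rangle$ are nonzero. Define
$$F_S(t)=\mathrm{avg}\prod_{i\in S}\big(\langle z_i,\psi_g-\bar\psi\rangle-t_i\big),\qquad S\subseteq[D].$$

For $m\ge D$ and $m<D$ respectively, the product at $t=0$ has the unbiased estimate
$$\prod_{i\in S}\langle z_i,Z^i-\bar\psi\rangle\qquad\text{or}\qquad\frac{(y-\langle x,\bar\psi\rangle)^{|S|}}{|S|!}\prod_{i\in S}\langle z_i,x\rangle.$$
These have bounded second moments, because of (11) and $\|\psi_g-\bar\psi\|_2\le C$. By (7) with $\Lambda=C\log G$, we obtain estimates $\hat F_S(t)$ accurate to $C_2\rho^D$, simultaneously for all pairs and all bounded $t$.

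Say that $b$ *survives* if, for every $b'$ paired with it, there is $t$ such that
$$\max_i|t_i-\langle z_i,b-\bar\psi\rangle|\le C_1\rho,\qquad\max_{|S|>s}|\hat F_S(t)|\le C_2\rho^D.$$
Searching for $t$ on a grid of mesh $1/G$ changes only the constants. The candidate $b^\dagger$ survives, with $t_i=\langle z_i,\psi_0-\bar\psi\rangle$.

Return any survivor $b$. If $|b-b^\dagger|_{2,2s}=0$ we are done. Otherwise take $b'=b^\dagger$. Theorem 2 gives an $i$ with $|t_i-\langle z_i,\psi_0-\bar\psi\rangle|\le C\rho$. Hence $\|(b-b^\dagger)_{B_i}\|_2=\langle z_i,b-b^\dagger\rangle\le C\rho$. By (13), $|b-\psi_0|_{2,2s}\le C\rho$. ∎

## V. Minimax Lower Bound

The exponent in Theorems 5 and 6 cannot be improved, even if any fixed number of further coordinates is discarded.

**Theorem 7.** Let $k\ge s$, $p\ge2k+1$ and $m,G\ge1$. For every estimator there are parameters in $\Theta$ such that, with probability at least $\frac14$,
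$$|\hat\beta_0-\beta_0|_{\infty,k}\ge c\,s^{-5/2}k^{-3/2}\,m^{-1/2}G^{-1/(4s+2)}.$$
If $p\le n$, there are also parameters in $\Theta$ such that, with probability at least $\frac14$,
$$|\hat\beta_0-\beta_0|_{2,k}\ge c_{s,k}\big(\sqrt{p/n}+m^{-1/2}G^{-1/(4s+2)}\big).$$

**Corollary 8.** Fix $s$ and $R$, and let $8s<p\le n$ and $G\ge C^s\log p$. The pooled rate $O(\sqrt{p/n})$ in $|\cdot|_{2,4s}$ is attainable uniformly over $\Theta$ if $G^{2s}\log G=O(p^{2s+1})$. It is not attainable if $G/p^{1+1/(2s)}\to\infty$.

### A. Proof of Theorem 7

The majority polynomial has degree $2s+1$ and separates the $s$-sparse vectors from their translates by $\mathbf 1$. The main step is to show that no polynomial of lower degree does so.

**Lemma 9.** Let $K\ge2s+1$ and $L=72s^2K$. There are probability measures $P,Q$ on $[-L,L]^K$ with the same moments of total degree at most $2s$, such that $\theta$ is $s$-sparse under $P$ and $\theta-\mathbf 1$ is $s$-sparse under $Q$.

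*Proof.* For signed measures $\alpha_1,\dots,\alpha_K$ on $[-L,L]$, let $\alpha_1\cdots\alpha_K$ be their product measure averaged over coordinate permutations. In this way a homogeneous polynomial of degree $K$ in signed measures defines a signed measure on $\mathbb R^K$. We use two facts.

- The moments of such a product up to degree $2s$ depend only on the moments of its factors up to degree $2s$.
- If $\alpha_i$ annihilates polynomials of degree below $o_i$, the product annihilates polynomials of total degree below $\sum o_i$.

*1) A Padé identity.* Let $N=K-s$. For $0\le r\le s$, let $B_r\sim\mathrm{Beta}(2r+1,N-r)$ and define
$$p_r(a,z)=\mathbb E(a+z/B_r)^r=\sum_{d=0}^rc_{r,d}\,a^{r-d}z^d,$$
where
$$c_{r,d}=\binom{N+r}d\prod_{i<d}\frac{r-i}{2r-i}\le\frac{(K/2)^d}{d!}.$$
The substitution $t=a(1-v)$ gives
$$\int_0^at^{N-r-1}(t-a)^r(t-b)^rdt=\mathrm B(2r+1,N-r)\,a^Np_r(a,b-a).$$
Exchange $a$ and $b$ and subtract. The difference is an integral over $[a,b]$, and substituting $t=a+(b-a)v$ shows that
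$$(b-a)^{2r+1}\ \text{ divides }\ a^Np_r(a,b-a)-b^Np_r(b,a-b). \tag{14}$$
This is the classical diagonal Padé approximation of a power [15].

*2) The measures.* Now let $a$ and $b$ be the point masses at $0$ and $1$. For polynomials $q$ of degree at most $2s$, Bernstein's derivative inequality gives
$$|q(1)-q(0)|\le(4s/L)\max_{[-L,L]}|q|.$$
By Hahn–Banach, there is a signed measure $\nu$ on $[-L,L]$ of total variation at most $4s/L$ that has the same moments as $b-a$ up to degree $2s$.

Normalize $|\nu|$ and symmetrize it about zero to get a probability measure $\mu$ with mean zero. Then $|\nu|\le\mu/(9sK)$. So $\mu'=\mu+\nu$ is also a probability measure, and with $\kappa=2/(9sK)$ we have $|\nu|\le\kappa\mu$ and $|\nu|\le\kappa\mu'$. Define
$$P=a^N\sum_{j=0}^s\frac{(\mu-a)^j}{3^jj!}\,p_{s-j}(a,\nu),\qquad Q=b^N\sum_{j=0}^s\frac{(\mu'-b)^j}{3^jj!}\,p_{s-j}(b,-\nu).$$
Both have total mass one. The factors $a^N$ and $b^N$ give the required supports.

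*3) The moments agree.* To compute moments up to degree $2s$, we may replace $\nu$ by $b-a$, and hence $\mu'-b$ by $\mu-a$. By (14), the $j$th term of $P-Q$ is then divisible by
$$(\mu-a)^j(b-a)^{2(s-j)+1}.$$
The measure $\mu-a$ annihilates affine functions, and $b-a$ annihilates constants. The term therefore annihilates polynomials of degree below $2j+2(s-j)+1=2s+1$.

*4) The measures are nonnegative.* Expanding $P$ gives the terms
$$\frac{(-1)^l\,c_{s-i-l,d}}{3^{i+l}\,i!\,l!}\ \mu^i\nu^da^{K-i-d},\qquad i+l+d\le s.$$
Fix $t=i+d$. The term with $l=d=0$ is the nonnegative measure $P_t=\mu^ta^{K-t}/(3^tt!)$. Since $t!/i!\le s^d$, every other term with this $t$ is dominated in absolute value by
$$\frac{3^{-l}}{l!}\,\frac{(3sK\kappa/2)^d}{d!}\,P_t=\frac{3^{-l-d}}{l!\,d!}\,P_t.$$
These bounds sum to at most $(e^{2/3}-1)P_t\le P_t$. Thus $P\ge0$. The same argument with $(b,\mu',-\nu)$ gives $Q\ge0$. ∎

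Matching moments makes Gaussian mixtures close. The next bound is standard (compare [10]), and we include its proof. Write $H^2$ for the squared Hellinger distance, so that $H^2\le2$.

**Lemma 10.** Suppose two probability measures on a Euclidean ball of radius $r$ have the same moments up to degree $2s$. Then their convolutions with $N(0,I)$ satisfy $H^2\le2(2r)^{2D}$.

*Proof.* We may assume $2r\le1$. Center both measures at their common mean, so that they live in the ball of radius $2r$ about zero. Let $f$ and $f'$ be the densities of the convolutions with respect to $N(0,I)$. Jensen's inequality gives $f\ge e^{-1/2}$. If $\Delta_d$ is the difference of the $d$th moment tensors, the Hermite expansion gives
$$H^2\le e^{1/2}\,\mathbb E(f-f')^2=e^{1/2}\sum_{d\ge D}\frac{\|\Delta_d\|_F^2}{d!}\le4e^{1/2}(2r)^{2D}\sum_{d\ge3}\frac1{d!}\le2(2r)^{2D}.\qquad∎$$

*Completing the proof of Theorem 7.* Take $K=2k+1$ and work on the first $K$ coordinates, setting all others to zero. Put
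$$\lambda=\frac{G^{-1/(2D)}}{\sqrt{24Km}},\qquad\epsilon=\frac\lambda{2\sqrt sL}.$$
Consider two priors:

- $\beta_0=0$, with the $\theta_g/\epsilon$ drawn independently from $P$.
- $\beta_0=\epsilon\mathbf 1_K$, with the $\theta_g/\epsilon$ drawn independently from $Q$.

Under both, $\|\theta_g\|_2$ and $\|\beta_0\|_2$ are at most $\lambda\le\frac12$, so the parameters lie in $\Theta$.

Condition on the $m\times K$ design $X$ of one group. The two laws of $X\theta_g$ have matching moments up to degree $2s$ and lie in the ball of radius $\lambda\|X\|_F$. Also $\mathbb E\|X\|_F^{2D}\le(3Km)^D$. By Lemma 10 and subadditivity of $H^2$ over products, the two laws of the full data satisfy
$$H^2\le2G(12\lambda^2Km)^D=2^{1-D}\le\tfrac14.$$
Their total variation distance is at most $\frac12$, so every test errs with probability at least $\frac14$ under one of the priors. Since $|\epsilon\mathbf 1_K|_{\infty,2k}=\epsilon$, no vector is closer than $\epsilon/2$ in $|\cdot|_{\infty,k}$ to both values of $\beta_0$. This proves the first claim.

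The second claim follows from the first if $p<16k$. Otherwise, take $\beta_g=0$ for $g\ge1$ and $\beta_0$ uniform on $\{\pm1/(4\sqrt n)\}^p$. Neighboring sign patterns have Kullback–Leibler divergence $\frac18$. By Pinsker's inequality, any estimator makes at least $3p/8$ sign errors in expectation, and so at least $p/8$ with probability at least $\frac27$. On that event $|\hat\beta_0-\beta_0|_{2,k}\ge\sqrt{p/n}/16$. Taking the larger of the two lower bounds finishes the proof. ∎

## VI. General Structures

Let $\mathcal V\subseteq\mathbb R^p$ be any real algebraic set, such as a finite union of subspaces or the matrices of rank at most $r$. Replace sparsity in Definition 1 by the condition $\beta_g\in\mathcal V$ for $g\ge1$. In this section $\mathcal V$, $R$ and $m\ge1$ are fixed, and constants may depend on them.Let $\mathcal I$ be the ideal of polynomials vanishing on $\mathcal V$, with generators $f_1,\dots,f_a$ of degree at most $d$. Let $\mathcal I_k$ be its elements of degree at most $k$. We give polynomials the Euclidean norm of their coefficients.

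For the Hermite polynomial $H_\alpha$, Gaussian integration by parts gives $\mathbb E[y^{|\alpha|}H_\alpha(x)]=|\alpha|!\,\theta_g^\alpha$. One sample per group thus yields a linear functional $\hat{\mathcal E}$ such that, for all $q$ of degree at most $2d$,
$$\Big|\hat{\mathcal E}q-\frac1G\sum_gq(\theta_g)\Big|\le\delta\|q\|,\qquad\text{where }\mathbb E\delta^2\le C/G.$$
Define
$$\hat\beta_0\in\arg\min_{\|b\|_2\le R}\ \max_{q\in\mathcal I_{2d},\ \|q\|\le1}|\hat{\mathcal E}\,q(\cdot-b)|,\qquad u=\hat\beta_0-\beta_0.$$

**Theorem 11.** The following bounds hold uniformly over the parameters.

1. There is $\alpha>0$ such that $\operatorname{dist}(u,\mathcal V-\mathcal V)=O_P(G^{-\alpha})$.
2. Let $\mathcal V$ be the square matrices of rank at most $r$ and of size at least $4r+1$. The $(2r+1)$th singular value of $u$ is $O_P(G^{-1/(4r+2)})$, and no estimator has a better uniform rate.
3. Suppose that $\mathcal V-v\subseteq\mathcal V$ only for $v=0$. Suppose also that, for a fixed $\gamma>0$,
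$$\frac1G\sum_gh(\beta_g)^2\ge\gamma\|h\|^2\quad\text{for all }h\perp\mathcal I_d\text{ of degree at most }d. \tag{15}$$
Then $\|u\|_2=O_P(G^{-1/2})$.

*Proof.* The criterion is at most $C\delta$ at $b=\beta_0$. Hence
$$\Big|\frac1G\sum_gq(\beta_g-u)\Big|\le C\delta\|q\|\qquad\text{for all }q\in\mathcal I_{2d}. \tag{16}$$

For part 1, take $q=\sum f_i^2$. Some $g$ has $q(\beta_g-u)\le C\delta$. The Łojasiewicz inequality [16] gives $N$ such that $\operatorname{dist}(x,\mathcal V)^N\le Cq(x)$ whenever $\|x\|_2\le3R$. The claim follows.

For part 2, let $U\Sigma V^T$ be the top $2r+1$ terms of the singular value decomposition of $u$, and assume $\sigma=\sigma_{2r+1}(u)>0$. Let $q(B)$ be the polynomial (3), with $s=r$, evaluated at the eigenvalues of $-\Sigma^{-1}U^TBV$. Since (3) is symmetric and multilinear, $q$ is a combination of principal minors of that matrix of orders $r+1,\dots,2r+1$. As $d\ge r+1$, we have $q\in\mathcal I_{2d}$, and $\|q\|\le C\sigma^{-(2r+1)}$.

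At $B=\beta_g-u$ the matrix equals $I-\Sigma^{-1}U^T\beta_gV$. It has at least $r+1$ eigenvalues equal to one, so $q(\beta_g-u)=1$. Now (16) gives $\sigma^{2r+1}\le C\delta$. For the lower bound, place the two priors of Section V, with $s=r$ and $K=4r+1$, on the diagonal. Then use $\sigma_{4r+1}(B-B')\le\sigma_{2r+1}(B)+\sigma_{2r+1}(B')$.

For part 3, let $h_i$ be the component of $f_i(\cdot-u)$ orthogonal to $\mathcal I_d$. Take $q(x)=f_i(x)h_i(x+u)$, so that $q(\beta_g-u)=h_i(\beta_g)^2$. Then (15) and (16) give $\|h_i\|\le C\delta/\gamma$.

The polynomial map $u\mapsto(h_1,\dots,h_a)$ vanishes only at zero, by the assumption on $\mathcal V$. Its derivative at zero is injective. Indeed, if $\partial_vf_i\in\mathcal I$ for all $i$, then $\partial_v\mathcal I\subseteq\mathcal I$, and Taylor's formula gives $\mathcal V-v\subseteq\mathcal V$. By compactness, $\|u\|_2\le C\max_i\|h_i\|$ on $\|u\|_2\le2R$. ∎

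**Example 2 (sparsity).** Draw the $\beta_g$ independently, with a uniform support of size $s$ and entries uniform on a fixed short interval. Then (15) holds almost surely for all large $G$, with some $\gamma>0$. So all of $\beta_0$ is estimated at rate $G^{-1/2}$ from one sample per group, even if the individual parameters have an unknown nonzero mean.

## VII. Conclusion

We determined how the common parameter of the data sharing model benefits from additional groups. In the worst case, samples within a group reduce the error as $m^{-1/2}$, while new groups reduce it as $G^{-1/(4s+2)}$. Pooling is fully efficient in Euclidean norm up to about $p^{1+1/(2s)}$ groups, and no group needs enough data to estimate its own parameter.

The exponents in $m$ and $G$ are exact. We have not closed the logarithmic gaps or found the sharp dependence on $s$ and $R$. Our upper bounds also require a number of groups, and a running time, exponential in $s$.
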